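# SHARP LIMITS TO THE APPLICABILITY OF NEWTON-LIKE METHODS UNDER AN ERROR BOUND

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study equations with a non-differentiable term in a real Banach space. The chord iteration operator $T$ is assumed to be $K$-Lipschitz and to satisfy the error bound $\|T(x)-x^\star\|\le M\|T(x)-x\|$ with $M>1$. We ask up to which value of $K$ some deterministic method, using local information along segments, halves a given bound on the error in a bounded number of steps. In infinite dimensions this threshold lies between $2M/(2M-1)$ and $M/(M-1)$. It equals the smaller value in spaces containing $\ell_\infty^n$ uniformly, such as $C[0,1]$, where an explicit two-point method converges in the whole range below it. It equals the larger value in all other Banach lattices and in superreflexive spaces. Every intermediate value occurs for a renorming of $\ell_1$. In $\ell_\infty^n$ the two values separate ranges of bounded, linear and exponential cost.

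*Mathematics Subject Classification*: 65J15, 65Y20, 47H10, 46B42.

*Key words and phrases*: Newton-like methods, non-differentiable term, center-Lipschitz condition, error bound, lower bound, Banach lattice.

## 1. Introduction

Throughout, $\mathcal X$ and $\mathcal Y$ are real Banach spaces, and $\ell_\infty^n$ is $\mathbb R^n$ with the max-norm. For real $a\le b$ we write $[t]_a^b=\max\{a,\min\{t,b\}\}$. Our subject is the computation of a solution $x^\star$ of

$$F(x)+G(x)=0, \tag{1.1}$$

where $F:\mathcal X\to\mathcal Y$ is differentiable and $G:\mathcal X\to\mathcal Y$ need not be.

Argyros and Hilout [2] analyse the two-point Newton-like method

$$y_{n+1}=y_n-A(y_n,y_{n-1})^{-1}(F(y_n)+G(y_n)) \tag{1.2}$$

and its single-step version. Let $A$ be the value of the linear operator at their base point, and put
$$T(x)=x-A^{-1}(F(x)+G(x)).$$
On a small ball, conditions (2.1) and (2.2) of [2] bound the Lipschitz constant of $T$ by $\beta+\gamma$, up to terms that vanish with the radius. Conditions (3.28) and (3.29) of [2] similarly bound its center-Lipschitz constant at $x^\star$ by $\beta_4+\gamma_4$. The convergence criteria require these sums to be less than 1.

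This requirement both makes the iteration converge and provides an error bound. In [2, Example 4.7], for instance, $T$ is a $k_0$-contraction, so the error after a step is at most $k_0/(1-k_0)$ times the length of that step. We grant such a bound and ask how far the constant 1 can then be raised. Thus we suppose that $T(x^\star)=x^\star$ and that, for all $x,y\in\mathcal X$,

$$\|T(x)-x^\star\|\le M\|T(x)-x\|, \tag{1.3}$$

$$\|T(x)-T(y)\|\le K\|x-y\|, \tag{1.4}$$

where $M>1$. These operators form the class $\mathcal C(K,M)$. Those which also satisfy the center-Lipschitz condition

$$\|T(x)-x^\star\|\le K_0\|x-x^\star\| \tag{1.5}$$

form the class $\mathcal C(K_0,K,M)$. Each of them comes from (1.1) with $F=A=I$ and $G=-T$.

We allow far more general methods than (1.2). A *method* is a deterministic rule which knows the space, the constants, a point $x_0$ and a number $R\ge\|x_0-x^\star\|$. It makes successive *queries*. In each it chooses a segment, possibly a single point, and learns the germ of $T$ along it. Two operators give the same answer if they agree on a neighbourhood of the segment. A query thus supplies values, derivatives and the integral divided difference, whenever these exist. A componentwise divided difference in $\mathbb R^n$ takes at most $n$ queries. Memory and all other computations are free.

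The *cost* of a class is the least $N\le\infty$ such that some method with $N$ queries always returns a point $\hat x$ with $\|\hat x-x^\star\|\le R/2$. By restarting, finite cost gives a linear rate of convergence that is uniform over the class. After translation and scaling we may take $x_0=0$ and $R=1$. Set

$$K^\star(\mathcal X,M)=\sup\{K:\ \mathcal C(K,M)\text{ has finite cost}\},\qquad K_1=\frac{2M}{2M-1},\qquad K_2=\frac{M}{M-1}.$$

Operators with $K>1$ have been studied from several sides. Goebel [5] found the sharp general bound for their minimal displacement on bounded convex sets. Diakonikolas [4] and Bravo, Cominetti and Lee [3] gave iterations that reach displacements of this size. Hirsch, Papadimitriou and Vavasis [7] proved exponential lower bounds without assuming an error bound. Under an error bound, Natarajan [12] gave an algorithm whose cost bound is exponential in the dimension, and Luke, Thao and Tam [10] proved linear convergence for almost averaged maps in Euclidean spaces. Alacaoglu, Kim and Wright [1] treated the related weak Minty condition, also in Euclidean spaces. To our knowledge, the value of $K^\star$ has not been determined before.

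In this paper we prove that $K_1\le K^\star\le K_2$ in every infinite-dimensional space, and that the whole interval is attained. We find $K^\star$ exactly for all infinite-dimensional Banach lattices and superreflexive spaces (Theorem 3.6). In $C[0,1]$, the space of the integral equations in [2], we also show that no center-Lipschitz constant $K_0>1$ raises the threshold.

Section 2 contains the convergence results, which use values of $T$ only. Section 3 contains the lower bounds and the main theorem. Section 4 specializes them to concrete spaces.

## 2. Convergence for two-point methods and methods with memory

In this section $K\ge1$ and $T\in\mathcal C(K,M)$. We use the anchored step that also underlies [3]–[5]. If $0<a<1$ and $y'=(1-a)z+aT(y)$, then $T(y)-y=(1-a)(T(y)-z)+(y'-y)$. Hence (1.3) gives

$$\|T(y)-x^\star\|\le M(1-a)\|T(y)-z\|+M\|y'-y\|. \tag{2.1}$$

Moving the anchor $z$ slowly leads to a two-point method with a reflected term, as in [11].

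**Theorem 2.1.** *Let $\mathcal X$ be any Banach space and $K<K_1$. Choose $a$ with $1-1/(2M)<a<1/K$, and set*
$$q=aK,\qquad \delta=\tfrac12-M(1-a),\qquad b=(1-q)\delta/2.$$
*Then the sequence given by $y_{-1}=y_0=x_0$ and*

$$y_{n+1}=(1-b)y_n+bT(y_{n-1})+a\,(T(y_n)-T(y_{n-1})) \tag{2.2}$$

*satisfies*
$$\|y_n-x^\star\|\le\frac{2}{1-a}(1-b\delta)^n\|x_0-x^\star\|\quad\text{for each } n=0,1,\dots.$$

*Proof.* We may assume $x^\star=0$. Note that $q<1$ and $0<\delta<1/2$. For $n\ge-1$ define $z_n$ by $y_{n+1}=(1-a)z_n+aT(y_n)$. Then (2.2) becomes
$$z_{n+1}=(1-b)z_n+bT(y_n).$$
Put $P_n=M\|y_{n+1}-y_n\|$ and $E_n=\max\{\|z_n\|,P_n/\delta\}$. By (2.1),
$$(\tfrac12+\delta)\|T(y_n)\|\le(\tfrac12-\delta)\|z_n\|+P_n\le\tfrac12E_n.$$
Thus $\|T(y_n)\|\le E_n/(1+2\delta)\le(1-\delta)E_n$. It follows that $\|y_{n+1}\|\le E_n$ and $\|z_{n+1}\|\le(1-b\delta)E_n$. Moreover,
$$P_{n+1}\le M(1-a)\,b\,\|T(y_n)-z_n\|+qP_n\le(b+q\delta)E_n=\frac{1+q}{2}\,\delta E_n.$$
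Since $(1+q)/2\le1-b\delta$, we obtain $E_{n+1}\le(1-b\delta)E_n$. Finally, $P_{-1}=0$ and $\|z_{-1}\|\le(1+q)\|x_0\|/(1-a)$. ∎

For larger $K$ we hold the anchor fixed for several steps, in the manner of the inexact resolvents of [1].

**Lemma 2.2.** *Let $K<K_2$. There is $\rho\in(0,1)$ such that, from any $z\in\mathcal X$, a fixed number of evaluations of $T$ produces a point $p$ with*

$$\|p-x^\star\|\le\rho\|p-z\|. \tag{2.3}$$

*Both $\rho$ and the number of evaluations depend only on $K$ and $M$.*

*Proof.* Choose $1-1/M<a<1/K$, and let $y_0=z$, $y_{j+1}=(1-a)z+aT(y_j)$. Then
$$M\|y_{j+1}-y_j\|\le e_j\|z-x^\star\|,\qquad e_j=M(1+K)(aK)^j.$$
Take $p=T(y_j)$ and use $\|z-x^\star\|\le\|p-z\|+\|p-x^\star\|$ in (2.1). For large $j$ this gives (2.3) with $\rho=(M(1-a)+e_j)/(1-e_j)<1$. ∎

We call this computation a *round* with anchor $z$. Let $\|x^\star\|\le1$ and $\varepsilon=(1-\rho)/2$. All our anchors will satisfy $\|z\|\le1$, so (2.3) gives $\|p-z\|\le1/\varepsilon$ and $\|p\|\le2/\varepsilon$. If $\|p-z\|\le1/2$, we return $\hat x=p$, whose error is at most $1/2$. Otherwise the round *fails*, and then

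$$\|p-v\|\le\rho\|p-z\|\ \Longrightarrow\ \|v-z\|>\varepsilon. \tag{2.4}$$

We shall count failures with the following lemma.

**Lemma 2.3.** *Let $\Omega_0\supset\dots\supset\Omega_m$ be convex sets, $\Psi:\Omega_0\to[0,1]$ and $\omega>0$. Suppose that $v^t\in\Omega_t$ and $\Psi(v^t)\le\inf_{\Omega_t}\Psi+\omega/2$ for each $t$, and that*

$$\Psi\Big(\frac{v^{t-1}+v^t}{2}\Big)\le\frac{\Psi(v^{t-1})+\Psi(v^t)}{2}-\omega\quad\text{for each } t=1,\dots,m. \tag{2.5}$$

*Then $m\omega\le1$.*

*Proof.* Let $\psi_t=\inf_{\Omega_t}\Psi$. The midpoint in (2.5) lies in $\Omega_{t-1}$, so $\psi_{t-1}\le(\psi_{t-1}+\psi_t)/2-\omega/2$. Hence $\psi_t\ge\psi_{t-1}+\omega$. ∎

A space is *superreflexive* if it has an equivalent uniformly convex norm. It *contains $\ell_\infty^n$ uniformly* if for every $n$ and $\lambda>1$ there is a linear $J:\ell_\infty^n\to\mathcal X$ with $\|u\|_\infty/\lambda\le\|Ju\|\le\|u\|_\infty$.

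We need two facts about Banach lattices. First, a lattice that does not contain $\ell_\infty^n$ uniformly has an equivalent lattice norm $\|\cdot\|_\circ$ which is $r$-concave with constant one for some $1\le r<\infty$ [9, 1.f.12, 1.f.7, 1.d.8]. Since $x+y\ge(x^r+y^r)^{1/r}$ for $x,y\ge0$, this gives

$$\|x+y\|_\circ^r\ge\|x\|_\circ^r+\|y\|_\circ^r\quad\text{for } x,y\ge0. \tag{2.6}$$

Second, continuous positively homogeneous functions of finitely many lattice elements are well defined. They are computed pointwise in the representation, as a space of continuous functions, of any principal ideal containing these elements [9, §1.d]. We may therefore verify inequalities between them pointwise.

**Theorem 2.4.** *Let $K<K_2$. The cost of $\mathcal C(K,M)$ is finite if*

(a) *$\mathcal X$ is superreflexive, or*

(b) *$\mathcal X$ is a Banach lattice that does not contain $\ell_\infty^n$ uniformly.*

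*Proof.* Denote the anchor and the result of round $s$ by $z_s$ and $p_s$.

(a) Take an equivalent uniformly convex norm $\|\cdot\|_\circ\le\|\cdot\|$ and let $\Psi(v)=\|v\|_\circ^2$. This function is uniformly convex on bounded sets. So there is $\omega>0$ for which (2.5) holds for any two points of the unit ball at distance at least $\varepsilon$. Let
$$\Omega_t=\{v:\ \|v\|\le1,\ \|p_s-v\|\le\rho\|p_s-z_s\|\text{ for } s\le t\}.$$
This set contains $x^\star$. Choose $z_{t+1}=v^t$ to minimize $\Psi$ on $\Omega_t$ within $\omega/2$. By (2.4) and Lemma 2.3, at most $1/\omega$ rounds fail.

(b) Scale the norm in (2.6) so that $\|\cdot\|_\circ\le\|\cdot\|$. Put $\alpha=1+1/(2r)$ and $\omega=c\,m^{-1/2}$. The constant $c>0$ and the integer $m$ will be fixed below.

After $t\le m$ rounds, let $\Omega'_t$ consist of the tuples $v=(v_1,\dots,v_m)\in\mathcal X^m$ with $v_s=0$ for $s>t$ which satisfy

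$$|v_s|\le|p_s|\ \text{ for all } s,\qquad \Big\|\sum_s|v_s|\Big\|\le1, \tag{2.7}$$

$$\|p_s-(v_1+\dots+v_s)\|\le\rho\|p_s-z_s\|\quad\text{for } s\le t. \tag{2.8}$$

This set is not empty. Indeed, let $g_s=|p_1|+\dots+|p_s|$ and $x_s^\star=(x^\star\wedge g_s)\vee(-g_s)$, with $x_0^\star=0$. Take $v_s=x_s^\star-x_{s-1}^\star$ for $s\le t$. Then
$$|v_s|\le|p_s|,\qquad \sum_s|v_s|\le|x^\star|,\qquad |p_s-x_s^\star|\le|p_s-x^\star|.$$
So (2.7) holds, and (2.8) follows from (2.3).

Define
$$H(v)=\sum_s|v_s|^\alpha|p_s|^{1-\alpha},\qquad \Psi(v)=\|H(v)\|_\circ^r,$$
where a summand is zero wherever $v_s$ vanishes. By (2.7), $0\le H(v)\le\sum_s|v_s|$, so $0\le\Psi\le1$. The method chooses $v^t$ minimizing $\Psi$ on $\Omega'_t$ within $\omega/2$, and takes $z_{t+1}=\sum_sv_s^t$. This uses only the first $t$ rounds.

Suppose that $m$ rounds fail. Let $\Omega_t$ be the set of all tuples satisfying (2.7) and (2.8). These sets are convex and decreasing. Replacing the entries with $s>t$ by zero maps $\Omega_t$ into $\Omega'_t$ and does not increase $\Psi$. Hence $v^t$ also minimizes $\Psi$ on $\Omega_t$ within $\omega/2$. It remains to prove (2.5).

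For $\xi,\xi'\in[-1,1]$, let $d=\frac12(|\xi|^\alpha+|\xi'|^\alpha)-|\frac12(\xi+\xi')|^\alpha$. We claim that for all $\tau,\vartheta>0$,

$$|\xi-\xi'|\le2\tau+\vartheta(|\xi|+|\xi'|)+\frac{8d}{(\alpha-1)\vartheta\tau^{\alpha-1}}. \tag{2.9}$$

Put $h=\max\{|\xi|,|\xi'|\}$. The claim is clear unless $h>\tau$ and $|\xi-\xi'|>\vartheta h$. In that case, the second derivative of $|\cdot|^\alpha$ is at least $(\alpha-1)h^{\alpha-2}$ on $[-h,h]\setminus\{0\}$, so
$$8d\ge(\alpha-1)h^{\alpha-2}|\xi-\xi'|^2\ge(\alpha-1)\vartheta\tau^{\alpha-1}|\xi-\xi'|.$$
This proves (2.9).

Apply (2.9) pointwise to $v_s^{t-1}/|p_s|$ and $v_s^t/|p_s|$, with $\vartheta=\varepsilon/8$ and $\tau=\varepsilon^2/(16m)$. Multiply by $|p_s|$, sum over $s$ and take norms. Using (2.4) and (2.8) for the first inequality, we get
$$\varepsilon<\|z_{t+1}-z_t\|\le\frac\varepsilon4+\frac\varepsilon4+\frac{8\|B\|}{(\alpha-1)\vartheta\tau^{\alpha-1}},$$
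where
$$B=\frac{H(v^{t-1})+H(v^t)}2-H\Big(\frac{v^{t-1}+v^t}2\Big)\ge0.$$
Since $(\alpha-1)r=1/2$, it follows that $\|B\|_\circ^r\ge c\,m^{-1/2}$ with $c>0$ depending only on $\mathcal X$ and $\varepsilon$. This is our choice of $c$. Now (2.6) and the convexity of $\|\cdot\|_\circ^r$ give
$$\Psi\Big(\frac{v^{t-1}+v^t}2\Big)+\omega\le\Big\|\frac{H(v^{t-1})+H(v^t)}2\Big\|_\circ^r\le\frac{\Psi(v^{t-1})+\Psi(v^t)}2.$$
Lemma 2.3 yields $c\sqrt m\le1$. So if we fix $m>c^{-2}$, one of the first $m$ rounds succeeds. ∎

The use of a power close to 1 is borrowed from convex optimization in $\ell_1^n$ [13], where the cost grows with the dimension. In (b), truncating $x^\star$ replaces the dimension by the number of rounds, and this is why the count closes.

**Theorem 2.5.** *Let $\dim\mathcal X=n$. The cost of $\mathcal C(K,M)$ is at most $C^n$ for every $K$, and at most $Cn$ if $K<K_2$. Here $C$ depends only on $K$ and $M$.*

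*Proof.* Let $\eta=1/(2M(1+K))$, and evaluate $T$ on an $\eta$-net of the unit ball with at most $(3/\eta)^n$ points. Some net point $x$ satisfies $\|T(x)-x\|\le(1+K)\eta$. By (1.3) we may return $T(x)$.

For $K<K_2$ we use the center of gravity method (see [13]). Start with the unit ball $\Omega_0$, and take the centroid $z$ of the current body as anchor. If the round fails, choose a functional $f$ of norm one with $f(p-z)=\|p-z\|$, and retain the part of the body where $f(\cdot-z)\ge0$. By (2.3), $f(x^\star-z)>\varepsilon$. Hence the set $x^\star+\frac\varepsilon2(\Omega_0-x^\star)$ is always retained. A half-space bounded by a hyperplane through the centroid contains at most the fraction $1-1/e$ of the volume [6]. So $m$ failures imply $(\varepsilon/2)^n\le(1-1/e)^m$. ∎

## 3. Lower bounds for arbitrary methods

We fix the operator gradually, in response to the queries, as in [13]. The basic example adapts the stretch-and-truncate maps of the minimal displacement problem [5]. A variable truncation level gives it a fixed point with a global error bound, and running minima conceal that point.

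Let $k>1$, $0<\delta<1-1/k$ and $\kappa=2-2/k-\delta$. For $u\in\mathbb R^n$ put $m_0=+\infty$, $m_j=\min\{u_1,\dots,u_j\}$ and

$$D(u)=\Big[\frac{1-m_n}{1-\delta}\Big]_0^1,\qquad S_j(u)=\big[k(m_{j-1}-\delta)\big]_{1-D(u)}^{1+D(u)}\quad(j=1,\dots,n). \tag{3.1}$$

Write $S=(S_1,\dots,S_n)$ and $\mathbf 1=(1,\dots,1)$.

**Lemma 3.1.** *The map $S$ is $k$-Lipschitz in the max-norm, and*

$$\|S(u)-\mathbf 1\|_\infty=D(u)\le\frac{\|u-\mathbf 1\|_\infty}{1-\delta},\qquad \|S(u)-u\|_\infty\ge\kappa D(u). \tag{3.2}$$

*Moreover, if $m_i\le\delta$, then $D(u)=1$ and $S_j(u)=0$ for all $j>i$.*

*Proof.* Since $1/(1-\delta)<k$, each $S_j$ is built from $k$-Lipschitz functions by maxima and minima. The first part of (3.2) holds because $S_1=1+D$. The last assertion follows directly from (3.1).

Suppose that $\|S(u)-u\|_\infty<\kappa D$, so that $D>0$. We show by induction that $S_j=1+D$ for all $j$. If this holds for all indices below $j$, then $m_{j-1}>1+D-\kappa D$. Hence
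$$k(m_{j-1}-\delta)>k\big(1-\delta+(1-\kappa)D\big)\ge1+D.$$
The last inequality is affine in $D$ and holds at $D=0$ and $D=1$. Thus $S_j=1+D$, which completes the induction.

Now take $j$ with $u_j=m_n$. Then $u_j\le1-(1-\delta)D$, so $S_j-u_j\ge(2-\delta)D>\kappa D$. This is a contradiction. ∎

For the renormings of $\ell_1$ we also need to control variation. For $0<\theta\le1$ set
$$W(u)=\sum_{j<n}|u_j-u_{j+1}|,\qquad |u|_\theta=\theta\,(W(u)+|u_n|)+(1-\theta)\|u\|_\infty.$$
Note that $|u|_\theta\ge\|u\|_\infty$.

**Lemma 3.2.** *In the norm $|\cdot|_\theta$ the map $S$ is $k(1+5\theta)$-Lipschitz, and*
$$|S(u)-\mathbf 1|_\theta\le\frac{1+2\theta}{\kappa}\,|S(u)-u|_\theta.$$

*Proof.* The sequence $S_j(u)$ is non-increasing and lies in $[1-D,1+D]$. Hence $|S(u)-\mathbf 1|_\theta\le(1+2\theta)D$, and the second assertion follows from (3.2).

Let $\Delta$ denote the difference of a quantity at two arguments. We first show that taking running minima does not increase the $W$-distance. Put $g_j=u_j-m_j$, so $g_1=0$. For $j\ge2$, the numbers $g_j$ and $m_{j-1}-m_j$ are the positive and negative parts of $g_{j-1}+u_j-u_{j-1}$. Therefore
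$$|\Delta g_j|+|\Delta(m_{j-1}-m_j)|\le|\Delta g_{j-1}|+|\Delta(u_j-u_{j-1})|.$$
Summing gives $W(\Delta m)\le W(\Delta u)$. By symmetry, the same holds for running maxima taken from the right.

Now $S(u)$ is obtained from
$$\big(1+D,\ k(u_1-\delta),\ \dots,\ k(u_{n-1}-\delta)\big)$$
by taking running minima, appending the entry $1-D$, taking running maxima from the right, and deleting the last entry. Each of the entries $1\pm D$ adds at most $2k\|\Delta u\|_\infty$ to the $W$-distance. Hence
$$W(\Delta S)+|\Delta S_n|\le kW(\Delta u)+5k\|\Delta u\|_\infty.$$
Together with Lemma 3.1, this proves the first assertion. ∎

**Theorem 3.3.** *Let $K_0>1$ and $K>K_1$. The cost of $\mathcal C(K_0,K,M)$ is at least $n/2$ in $\ell_\infty^n$. It is infinite in every space that contains $\ell_\infty^n$ uniformly.*

*Proof.* Choose $k\in(K_1,K)$. Then $M(2-2/k)>1$, so we can fix $\delta$ and $\lambda\in(1,2)$ with
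$$\lambda k\le K,\qquad \lambda/(1-\delta)\le K_0,\qquad \lambda/\kappa\le M.$$
Consider a method with $N$ queries, and let $n>2N$. Take linear maps $J:\ell_\infty^n\to\mathcal X$ and $Q:\mathcal X\to\ell_\infty^n$ with $QJ=I$, $\|J\|\le1$ and $\|Q\|\le\lambda$. In $\ell_\infty^n$ both are the identity. In the other case, $Q$ is obtained from $J^{-1}$ by applying the Hahn–Banach theorem to each coordinate.

For $\sigma\in\{-1,1\}^n$, with coordinatewise products, define
$$T_\sigma(x)=J\big(\sigma\,S(\sigma\,Qx)\big),\qquad x^\star=J\sigma.$$
Then $\|x^\star\|\le1$, and (1.4) and (1.5) hold by Lemma 3.1. With $u=\sigma Qx$ we have
$$\|T_\sigma(x)-x^\star\|\le D(u)\le\kappa^{-1}\|Q(T_\sigma(x)-x)\|_\infty\le M\|T_\sigma(x)-x\|,$$
so (1.3) holds as well.

We fix two signs at each query. A segment in the plane meets at most three of the four open quadrants, since each coordinate changes sign at most once. So at query $i$ we can choose $\sigma_{2i-1}$ and $\sigma_{2i}$ such that $\min\{u_{2i-1},u_{2i}\}\le0$ along the queried segment. Then $m_{2i}<\delta$ on a neighbourhood of that segment. By Lemma 3.1, on this neighbourhood $T_\sigma$ depends only on $\sigma_1,\dots,\sigma_{2i}$. The answer is therefore the same for every choice of the remaining signs.

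When the method returns $\hat x$, the sign $\sigma_n$ is still free. Choose it so that $\sigma_n(Q\hat x)_n\le0$, and choose the other free signs arbitrarily. Then $\|\hat x-x^\star\|\ge1/\lambda>1/2$. ∎

**Theorem 3.4.** *Let $K>K_2$. The cost of $\mathcal C(K,M)$ is*

(a) *infinite in every infinite-dimensional space;*

(b) *at least $(2^{n-1}-1)/n$ in $\ell_\infty^n$ for $n\ge2$.*

*Proof.* (a) Take a bounded sequence $(w_i)$ with mutual distances at least 1, and a free ultrafilter $\mathcal U$. The function
$$\tau(x)=\lim_{\mathcal U}\|x-w_i\|,$$
a type in the sense of [8], is 1-Lipschitz and at least $1/2$. After translating and scaling the sequence we may assume that $\inf\tau=3/4$ and $\tau(0)<1$. Fix a unit vector $e$ and $\lambda>1$ with $1+\lambda^2/(M-1)\le K$.

Answer all $N$ queries of a method according to the map
$$x\mapsto x+\frac{\lambda\tau(x)}{M-1}\,e,$$
and let $\hat x$ be the output. The queried segments form a compact set. By equicontinuity, the limit defining $\tau$ is uniform on it. Hence there is a term $x^\star=w_i$ such that $\|x^\star\|<1$, $\|\hat x-x^\star\|>1/2$, and
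$$\|x-x^\star\|<\lambda\tau(x)<\lambda^2\|x-x^\star\|$$
on a neighbourhood of these segments. Define
$$\varphi(x)=\big[\lambda\tau(x)\big]_{\|x-x^\star\|}^{\lambda^2\|x-x^\star\|},\qquad T(x)=x+\frac{\varphi(x)}{M-1}\,e.$$
This operator gives the same answers and fixes $x^\star$. It is $K$-Lipschitz because $\varphi$ is $\lambda^2$-Lipschitz. Finally,
$$\|T(x)-x^\star\|\le\varphi(x)+\frac{\varphi(x)}{M-1}=M\|T(x)-x\|.$$
So $T\in\mathcal C(K,M)$, and the method fails on it.

(b) Write $x=(x',s)\in\mathbb R^{n-1}\times\mathbb R$. For $\sigma\in\{-1,1\}^{n-1}$ put
$$\psi=\min\Big\{1,\frac K{K_2}\|x'-\sigma\|_\infty\Big\},\qquad \varphi=\max\{s,\psi\},\qquad T_\sigma(x)=\big((1-\psi)\sigma,\ K_2\varphi\big).$$
This map is $K$-Lipschitz and fixes $x^\star=(\sigma,0)$. Moreover,
$$\|T_\sigma(x)-x^\star\|_\infty=K_2\varphi=M(K_2-1)\varphi\le M\|T_\sigma(x)-x\|_\infty.$$
If $x'$ lies outside the open orthant of $\sigma$, then near $x$ the map $T_\sigma$ equals $(0,K_2\max\{s,1\})$. Answer all queries according to this last map.

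A segment in $\mathbb R^{n-1}$ meets at most $n$ open orthants. If $nN+1<2^{n-1}$, some open orthant is missed by the projections of all $N$ segments and of $\hat x$. For the corresponding $\sigma$, all answers are correct and $\|\hat x-x^\star\|_\infty\ge1$. ∎

The threshold also depends continuously on the norm.

**Lemma 3.5.** *Let $\mathcal X'$ be $\mathcal X$ with a norm satisfying $c\|x\|\le\|x\|'\le c\lambda\|x\|$ for some $c>0$ and $\lambda\ge1$. Put $t=(\lambda M-1)/(M-1)$. Then*
$$K^\star(\mathcal X',M)\le t\lambda K^\star(\mathcal X,M)+t-1,$$
*and the same holds with the two spaces interchanged.*

*Proof.* If $T\in\mathcal C(K,M)$ on $\mathcal X$, then $T\in\mathcal C(\lambda K,\lambda M)$ on $\mathcal X'$. The operator $I+t(T-I)$ has the same fixed point. On $\mathcal X'$ it is $(t\lambda K+t-1)$-Lipschitz and satisfies (1.3) with the constant $(\lambda M+t-1)/t=M$. A query to it is equivalent to a query to $T$.

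So if $t\lambda K+t-1<K^\star(\mathcal X',M)$, a bounded number of restarts of a method for $\mathcal X'$ halves the error bound in $\mathcal X$. This gives the inequality. The hypothesis is symmetric in the two spaces. ∎

We can now state the main result.

**Theorem 3.6.** *Let $M>1$ and let $\mathcal X$ be an infinite-dimensional real Banach space. Then*
$$\frac{2M}{2M-1}\le K^\star(\mathcal X,M)\le\frac M{M-1}.$$
*Moreover:*

(a) *the left inequality is an equality if $\mathcal X$ contains $\ell_\infty^n$ uniformly;*

(b) *the right inequality is an equality if $\mathcal X$ is superreflexive, or is a Banach lattice that does not contain $\ell_\infty^n$ uniformly;*

(c) *every number strictly between the two bounds equals $K^\star(\mathcal X,M)$ for some space $\mathcal X$ isomorphic to $\ell_1$.*

*Proof.* The two bounds follow from Theorems 2.1 and 3.4(a). Part (a) follows from Theorem 3.3, and part (b) from Theorem 2.4.

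For (c), index the unit vectors $e_\nu$ of $\ell_1$ by the non-empty finite sequences $\nu$ of positive integers. Let $f_\nu(x)$ be the sum of the coordinates of $x$ over all sequences that begin with $\nu$, including $\nu$ itself. For $0<\theta\le1$, let $\mathcal X_\theta$ be $\ell_1$ with the equivalent norm
$$\|x\|_\theta=\theta\sum_\nu|x_\nu|+(1-\theta)\sup_\nu|f_\nu(x)|.$$
For $\theta<\theta'$ we have $\|x\|_\theta\le\|x\|_{\theta'}\le(\theta'/\theta)\|x\|_\theta$. By Lemma 3.5, $K^\star(\mathcal X_\theta,M)$ is continuous in $\theta$. By (b), it equals $K_2$ at $\theta=1$. It therefore suffices to show that it tends to $K_1$ as $\theta\to0$.

Let $K>K_1$. Choose $k\in(K_1,K)$ and $\delta$ with $M\kappa>1$. Consider a branch $\nu_1,\dots,\nu_n$, where $\nu_j$ has length $j$ and extends $\nu_{j-1}$. With $u_{n+1}=0$, put
$$Qx=(f_{\nu_j}(x))_{j\le n},\qquad Ju=\sum_{j\le n}(u_j-u_{j+1})e_{\nu_j},\qquad T=J\circ S\circ Q.$$
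Then $QJ=I$. Since $f_\nu(Ju)=0$ for $\nu$ off the branch, $\|Ju\|_\theta=|u|_\theta$. The functionals $f_{\nu_j}-f_{\nu_{j+1}}$ $(j<n)$ and $f_{\nu_n}$ are sums over disjoint sets of coordinates, so $|Qx|_\theta\le\|x\|_\theta$. By Lemma 3.2, $T\in\mathcal C(K,M)$ as soon as
$$k(1+5\theta)\le K\quad\text{and}\quad 1+2\theta\le M\kappa.$$
These conditions hold for small $\theta$ and do not involve $n$. The fixed point is $x^\star=J\mathbf 1=e_{\nu_n}$, which has norm one.

Given a method with $N$ queries, take $n=N+1$. At query $i$, choose $\nu_i$ so that $|f_{\nu_i}|<\delta$ at both ends of the segment. This is possible because the infinitely many candidates are sums over disjoint sets of coordinates. Then $m_i<\delta$ near the segment, so by Lemma 3.1 the answer depends only on $\nu_1,\dots,\nu_i$. Finally, choose $\nu_n$ with $|f_{\nu_n}(\hat x)|<1/2$. Then $\|\hat x-x^\star\|_\theta>1/2$. Hence $K^\star(\mathcal X_\theta,M)\le K$ for all small $\theta$. ∎

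**Remark 3.7.** By (c), the lattice hypothesis in (b) cannot be dropped, and $K^\star$ is not an isomorphic invariant. We do not decide whether the cost is finite at the threshold itself. All lower bounds are worst-case statements, so the operator may depend on the method and on $N$.

## 4. Special cases and applications

**Example 4.1.** Let $\mathcal X=C[0,1]$. Disjointly supported functions of norm one span isometric copies of $\ell_\infty^n$, so $K^\star=K_1$. If $K_0<1$, the iteration $x_{n+1}=T(x_n)$ converges linearly. Together with Theorems 2.1 and 3.3, this shows that the cost of $\mathcal C(K_0,K,M)$ is
$$\text{finite if } K_0<1\text{ or }K<K_1,\qquad\text{infinite if } K_0>1\text{ and }K>K_1.$$
Thus, away from the boundary, neither constant can compensate for the other.

For $F=A=I$ and $G=-T$, the inequalities (2.1), (2.2), (3.28) and (3.29) of [2] hold with zero majorant functions, $\beta=\beta_4=0$, $\gamma=K$ and $\gamma_4=K_0$. Given (1.3), the two-point method (2.2) raises the admissible bound on $\gamma$ from 1 to $K_1$, and no method raises it further. Under center conditions alone, the bound 1 on $\gamma_4$ behind [2, Theorem 3.7] cannot be raised at all.

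**Example 4.2.** Let $\mathcal X=L_p[0,1]$ or $\ell_p$. For $1\le p<\infty$, inequality (2.6) holds for the original norm with $r=p$, so $K^\star=K_2$. For $p=\infty$ we have $K^\star=K_1$. In particular, $L_1$ has the same threshold as Hilbert space, although it has no equivalent uniformly convex norm.

Averaging alone does not reach $K_2$, even in the Euclidean plane. Multiplication by the complex number $1+i/\sqrt{M^2-1}$ satisfies (1.3) and has Lipschitz constant $M/\sqrt{M^2-1}<K_2$. No step $x\mapsto x+t(T(x)-x)$ with real $t$ reduces its error. For $M=2$, averaging can therefore fail at $K=2/\sqrt3$. The threshold for all methods is $4/3$ in $C[0,1]$ and $2$ in every $L_p$ with $p<\infty$.

**Example 4.3.** Let $\mathcal X=\ell_\infty^n$, the setting of a discretized equation in $C[0,1]$. Theorems 2.1, 2.5, 3.3 and 3.4(b) give the orders of growth in Table 1. The upper bounds hold for every norm on $\mathbb R^n$, so the table also describes the worst norm.

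**Table 1.** Cost of $\mathcal C(K,M)$ in $\ell_\infty^n$ for fixed $K$ and $M$, as $n\to\infty$

| Range of $K$ | Cost |
|---|---|
| $K<2M/(2M-1)$ | $O(1)$ |
| $2M/(2M-1)<K<M/(M-1)$ | $\Theta(n)$ |
| $K>M/(M-1)$ | $2^{\Theta(n)}$ |

**Conclusion.** Under the error bound (1.3), the contraction requirement behind the criteria of [2] can be relaxed by an amount that depends on the space. We have found this amount for infinite-dimensional Banach lattices and superreflexive spaces, and its exact range over all infinite-dimensional spaces. Since $K_2\to1$ as $M\to\infty$, no bound larger than 1 gives finite cost for every $M$ in any infinite-dimensional space.

## References

[1] A. Alacaoglu, D. Kim and S. J. Wright, *Revisiting inexact fixed-point iterations for min-max problems: stochasticity and structured nonconvexity*, arXiv:2402.05071 (2024).

[2] I. K. Argyros and S. Hilout, *Expanding the applicability of two-point Newton-like methods under generalized conditions*, Appl. Math. (Warsaw) 40 (2013), 63–90.

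[3] M. Bravo, R. Cominetti and J. Lee, *Minimax-optimal Halpern iterations for Lipschitz maps*, arXiv:2601.15996 (2026).

[4] J. Diakonikolas, *Pushing the complexity boundaries of fixed-point equations: adaptation to contraction and controlled expansion*, arXiv:2506.17698 (2025).

[5] K. Goebel, *On the minimal displacement of points under Lipschitzian mappings*, Pacific J. Math. 45 (1973), 151–163.

[6] B. Grünbaum, *Partitions of mass-distributions and of convex bodies by hyperplanes*, Pacific J. Math. 10 (1960), 1257–1261.

[7] M. D. Hirsch, C. H. Papadimitriou and S. A. Vavasis, *Exponential lower bounds for finding Brouwer fixed points*, J. Complexity 5 (1989), 379–416.

[8] J.-L. Krivine and B. Maurey, *Espaces de Banach stables*, Israel J. Math. 39 (1981), 273–295.

[9] J. Lindenstrauss and L. Tzafriri, *Classical Banach Spaces II: Function Spaces*, Springer, Berlin, 1979.

[10] D. R. Luke, N. H. Thao and M. K. Tam, *Quantitative convergence analysis of iterated expansive, set-valued mappings*, Math. Oper. Res. 43 (2018), 1143–1176.

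[11] Y. Malitsky and M. K. Tam, *A forward-backward splitting method for monotone inclusions without cocoercivity*, SIAM J. Optim. 30 (2020), 1451–1472.

[12] B. K. Natarajan, *Condition-sensitive computation of approximate fixed points*, J. Complexity 9 (1993), 406–411.

[13] A. S. Nemirovsky and D. B. Yudin, *Problem Complexity and Method Efficiency in Optimization*, Wiley, New York, 1983.
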